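\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{\LARGE\bf A direct $O(\sqrt n)$-iteration algorithm for
input-constrained MPC with convex polynomial costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Model Predictive Control (MPC) solver can be certified once and for all
if its running time does not depend on the problem data. Wu and Braatz
obtained such a \textit{direct} solver for input-constrained MPC with a
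quadratic cost. This technical note asks whether the cost has to be
quadratic, and shows that it does not. For every convex polynomial $f$ of
degree at most $d$, our algorithm minimizes $f$ over $[-1,1]^n$ to accuracy
$\epsilon\|\nabla f(0)\|_\infty$ in a prescribed number
$O_d(\sqrt n\log(n/\epsilon))$ of iterations, whatever the coefficients.
An iteration is a fixed-length Newton step whose derivatives are averaged
over a Gaussian distribution, together with an update of the covariance.
The initial covariance comes from an analogue of the Cholesky factorization
for convex polynomials, whose cost is also \textit{data-independent}.
The cutting-plane bounds previously available for general convex
polynomials are at least linear in $n$ and depend on the coefficients.
For MPC with fixed stage dimensions, our total cost is
$O_d(n^{3.5}\log(n/\epsilon))$, the same order as that of Wu and Braatz.
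All constants in the iteration count are explicit, but they are large.
\end{abstract}

\section{Introduction}
A model predictive controller must finish an optimization problem before
the next measurement arrives. On a processor with a known arithmetic rate,
an execution time certificate is therefore a bound on the number of
operations ([flops]) of the solver. If the model or the weights are updated
online, the bound has to hold for data that are unknown at design time.

Wu and Braatz \cite{wu2025direct} gave such a bound for input-constrained
MPC with a quadratic cost $\frac12z^\top Hz+h^\top z$. Their interior-point
method (IPM) starts at the center of the box, uses no line search, and stops
after a prescribed number $O(\sqrt n\log(n/\epsilon))$ of iterations. The
tolerance is measured against $\|h\|_\infty$, and $H$ appears neither in the
tolerance nor in the count. By analogy with Cholesky factorization, they
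call the algorithm \textit{direct}.

This note asks: \textit{does a direct $O(\sqrt n)$-iteration algorithm exist
only because the cost is quadratic?} The natural class to test is that of
convex polynomials. It is preserved when the states of a linear model are
eliminated, and it contains, for example, the quartic penalties that
discourage large excursions.

There are two obstacles. First, the $O(\sqrt n)$ theory needs a Hessian that
changes slowly in its own norm, which already fails for $z^4$. Second, the
higher-order terms can confine all good inputs to an arbitrarily thin
valley that the Hessian at the starting point does not reveal. We remove
both obstacles by attaching a Gaussian distribution to the iterate.

\subsection{Related work}
Certificates for first-order and active-set methods depend on the problem
data \cite{richter,arnstrom}. The data-independent approach of
\cite{wu2025direct} has been extended to general QPs \cite{eiqp}, to
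rank-one updates \cite{wu2025cubic}, and to predictor--corrector steps
\cite{wu2025pc}. These results concern quadratic objectives. In the
application to nonlinear MPC \cite{wu2024rti}, what is certified is the
solution of a QP model.

For general convex polynomials, polynomial-time solvability over polyhedra
was proved only recently, by Slot, Steurer, and Wiedmer \cite{slot}, using
the ellipsoid method. Their bound depends on the bit length of the
coefficients. Faster cutting-plane methods \cite{jiang} use $O(n)$ gradient
evaluations times a data-dependent logarithm. SOS-convex polynomials admit
semidefinite formulations \cite{lasserre}, but not every convex polynomial
is SOS-convex \cite{ahmadi}. For degree four, Bullins \cite{bullins} gives a
fast method for unconstrained problems with leading form $\|Az\|_4^4$.
Nesterov \cite{quartic} obtains linear rates that depend on a condition
number of the leading form.

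Simulated annealing needs only $O(\sqrt n)$ temperature changes per digit
\cite{kalai}. It follows the central path of the entropic barrier
\cite{bubeck,abernethy}, and each change requires random sampling. Our path
can be read as a deterministic substitute, in which the Gibbs distribution
is replaced by a Gaussian. The functional that we minimize is a variant of
the objective of Gaussian variational inference \cite{opper}, whose
convexity is known \cite{challis}. The multiplicative covariance update is of
the natural-gradient type used in \cite{lin}. Normalizing a convex body by a
Gaussian average is the idea behind the $\ell$-position \cite{figiel}. What
we add is a dimension-free analysis for convex polynomials and a direct
way to reach the normalized position.

\subsection{Contribution}
Our contributions are three-fold:
\begin{itemize}
\item[1)] \textit{An $O(\sqrt n)$-iteration IPM for all convex polynomials}
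of fixed degree (Theorem~\ref{thm_path}). It is deterministic, has a fixed
step size, and needs no certificate of convexity. Apart from $O(n^3)$
[flops] of linear algebra, an iteration takes time linear in the number of
monomials. The key is a dimension-free curvature bound
(Lemma~\ref{lem_key}).
\item[2)] \textit{A data-independent initialization} by a block Cholesky
factorization of convex polynomials. It makes the number of iterations a
function of $(n,d,\epsilon)$ alone (Theorem~\ref{thm_main}). For arbitrary
convex costs given by an oracle this is impossible, even for $n=2$
(Proposition~\ref{prop_blackbox}).
\item[3)] \textit{An execution-time certificate}
(Theorem~\ref{thm_flops}). For MPC it has the same order as in
\cite{wu2025direct}. For dense polynomials the cost per digit is
$O_d(n^{d+1/2})$, compared with $O_d(n^{d+1})$ for cutting-plane methods.
\end{itemize}

\subsection{Notation}
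$\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the
Frobenius norm. We write $e$ for the all-ones vector, $e_\cI$ for the
indicator vector of $\cI$, and $\col(x,y)=[x^\top,y^\top]^\top$. The symbol
$g$ always denotes a standard Gaussian vector. Constants in $O_d(\cdot)$
depend only on $d$. Arithmetic is exact, and a comparison or a scalar root
counts as one flop.

We use the classical inequalities of Markov, Bernstein, and Chebyshev
\cite{borwein}. If a real univariate polynomial $P$ of degree at most $k$
satisfies $|P|\le1$ on $[-1,1]$, then
\begin{subequations}
\begin{gather}
|P'(1)|\le k^2,\qquad |P''(0)|\le k^2,\label{eq_markov}\\
|P(x)|\le(2|x|)^k\quad\text{for }|x|\ge1,\label{eq_cheb}
\end{gather}
\end{subequations}
and all coefficients of $P$ have modulus at most $3^k$. We also use the fact
that a nonnegative univariate polynomial is a sum of two squares.

\section{Input-constrained MPC with polynomial costs}
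Consider a linear time-varying model with $n_x$ states, $n_u$ bounded
inputs, horizon $T$, and convex polynomial stage and terminal costs
$\ell_0,\dots,\ell_T$. Eliminating the states and scaling the inputs gives
\begin{equation}\label{eq_problem}
f^*=\min_z\ f(z)\quad\text{s.t.}\quad -e\le z\le e,
\end{equation}
where $z\in\R^n$, $n=Tn_u$, and
\begin{equation}\label{eq_stage}
f(z)=\textstyle\sum_{j=0}^T\ell_j(C_jz+b_j).
\end{equation}
All of $\ell_j,C_j,b_j$ may change between sampling times. The form
\eqref{eq_stage} is used only to count [flops]. Our algorithms assume only
that $f$ is a polynomial, convex on $\R^n$, of degree at most $d$, where
$d\ge4$ is even.

Let $h=\nabla f(0)$. Given $\epsilon\in(0,1)$, we seek a feasible $z$ with
\begin{equation}\label{eq_goal}
f(z)-f^*\le\epsilon\|h\|_\infty .
\end{equation}
For quadratic $f$, the stopping rule of \cite{wu2025direct} guarantees
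\eqref{eq_goal} with $\frac12\sqrt{n+1}\,\epsilon$ in place of $\epsilon$.
A resisting-oracle argument in the style of \cite{nemirovski} shows that
convexity alone does not allow a direct algorithm.

\begin{proposition}\label{prop_blackbox}
Let $n=2$. Suppose that a deterministic algorithm queries values and
subgradients at $N$ points. Then there is a convex function $f$, affine near
$0$, for which its output violates \eqref{eq_goal} for every
$\epsilon<\frac12$.
\end{proposition}
\begin{proof}
Treat the output as query $N+1$. Let $\mathcal A_0$ be the arc of directions
within $\pi/4$ of the positive $z_1$-axis, and let
$\gamma=\sin(3^{-N-1}\pi/4)$. Given the query $z^j$, choose an outer third
$\mathcal A_j$ of $\mathcal A_{j-1}$ whose cone has distance at least
$\gamma\|z^j\|$ from $z^j$. There is a unit vector $\lambda_j$ with
$\lambda_j^\top z\le0$ on that cone and
$\lambda_j^\top z^j\ge\gamma\|z^j\|$. Answer according to
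\[
f_j(z)=-z_1+\max\big\{0,\ \max_{i\le j}\,
(2/\gamma)^{N+2-i}\lambda_i^\top z-1\big\}.
\]
If $z^j\ne0$, every later piece is strictly below the $j$th piece at $z^j$.
Near $0$, all $f_j$ equal $-z_1$. Hence $f=f_{N+1}$ is consistent with all
answers, and $\|h\|_\infty=1$. Directions in $\mathcal A_{N+1}$ give
$f^*=-1$. At the output, $f(z)\ge-\|z\|+\max\{0,2\|z\|-1\}\ge-\frac12$.
\end{proof}

\section{Feasible smoothed-Newton IPM}
The iterate is a pair $(z,L)$ with $L\in\R^{n\times n}$, which represents
the Gaussian vector $z+Lg$. Define
\begin{gather*}
F(z,L)=\Ex f(z+Lg),\\
\bar h=\Ex\nabla f(z+Lg),\qquad \bar H=\Ex\nabla^2f(z+Lg).
\end{gather*}
These averages are computed exactly, without sampling
(Section~\ref{sec_flops}). Jensen's inequality and Gaussian integration by
parts give
\begin{equation}\label{eq_stein}
F(z,L)\ge f(z),\qquad \Ex[\nabla f(z+Lg)g^\top]=\bar HL .
\end{equation}

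Given an invertible matrix $R$, let $M=(RR^\top)^{-1}$ and
\[
\phi(z)=-\sum_{i=1}^n\log(1-z_i^2)-\log\big(1-\tfrac12z^\top Mz\big).
\]
The last term adds an ellipsoidal constraint, which will be chosen to keep
an optimal solution feasible. The function $\phi$ is an
$(n+1)$-self-concordant barrier with $\nabla^2\phi\succeq M$. By
\cite[Ch.~4]{nesterov}, for $z$ in its domain and $\hat z$ in the closure of
its domain,
\begin{equation}\label{eq_barrier}
\begin{gathered}
\nabla\phi(z)^\top\nabla^2\phi(z)^{-1}\nabla\phi(z)\le n+1,\\
\nabla\phi(z)^\top(\hat z-z)\le n+1 .
\end{gathered}
\end{equation}
Moreover, if $\lambda=(v^\top\nabla^2\phi(z)v)^{1/2}<1$, then $z+v$ is in
the domain and, with $\zeta(x)=x-\log(1+x)$,
\begin{equation}\label{eq_sc}
\zeta(\lambda)\le\phi(z+v)-\phi(z)-\nabla\phi(z)^\top v\le\zeta(-\lambda).
\end{equation}

Let $\mathcal F^0$ be the set of pairs with $z$ in the domain of $\phi$ and
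$L$ invertible. On $\mathcal F^0$ define, for $t>0$,
\begin{align*}
\cB(z,L)&=\phi(z)+\tfrac12\tr(L^\top ML)-\log|\det L|,\\
\Phi_t(z,L)&=tF(z,L)+\cB(z,L).
\end{align*}
Since $F\ge f^*$, the sublevel sets of $\Phi_t$ are compact, so $\Phi_t$ has
a minimizer $(z_t,L_t)$. These minimizers form the \emph{smoothed central
path}. Our proximity measure is
\[
\Delta_t(z,L)=\Phi_t(z,L)-\Phi_t(z_t,L_t).
\]
The residuals and the Newton matrix are
\begin{equation}\label{eq_res}
\begin{gathered}
r=t\bar h+\nabla\phi(z),\qquad E=L^\top(t\bar H+M)L-I,\\
K=t\bar H+\nabla^2\phi(z).
\end{gathered}
\end{equation}
The equation $E=0$ says that the covariance $LL^\top$ is the inverse of the
regularized average curvature. Thus $f$ is smoothed most where it is
flattest.

Let $\kappa=3$ if $d=4$, and $\kappa=50d^3$ if $d\ge6$. The other constants
are
\begin{equation}\label{eq_const}
\begin{gathered}
\alpha=\frac1{8\kappa},\qquad \beta=\frac1{100\kappa^2},\qquad
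\delta=\frac1{6400\kappa^3},\\
\eta=\frac1{(15\kappa)^4\sqrt{2n+1}},\qquad c=8^d .
\end{gathered}
\end{equation}

\subsection{Strictly feasible initial point}
\begin{remark}\label{rem_init}
The pair $(0,R)$ minimizes $\cB$, and $F\ge f^*$ on $\mathcal F^0$. Hence,
if $\Ex f(Rg)-f^*\le\Gamma$, then $\Delta_t(0,R)\le t\Gamma\le\delta$ for
all $t\le\delta/\Gamma$.
\end{remark}
This is the counterpart of the objective scaling in \cite{wu2025direct}.
To make $\Gamma$ data-independent, $R$ must be small in the directions where
$f$ is steep, while its ellipsoid must still contain an optimal solution.
We obtain $R$ from the following notion.

Let $\mathcal P_m$ be the set of convex polynomials $p$ on $\R^m$ of degree
at most $d$ with $p(0)=0$ and $p(x)=p(-x)>0$ for $x\ne0$. We call
$L\in\R^{m\times m}$ a \emph{factor} of $p\in\mathcal P_m$ if
\begin{equation}\label{eq_factor}
\tfrac12I\preceq L^\top\,\Ex[\nabla^2p(Lg)]\,L\preceq2I .
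\end{equation}
For $p=\frac12x^\top Hx$ with Cholesky factorization $H=U^\top U$, the matrix
$U^{-1}$ is a factor.

\subsection{Algorithm description}
Algorithm~\ref{alg_path} follows the smoothed central path.
Algorithm~\ref{alg_factor} computes a factor. It factors a leading block,
forms a Schur complement, factors that, and corrects the result by
Algorithm~\ref{alg_path}. Algorithm~\ref{alg_main} combines the two. All
loop lengths and all values of $t$ can be computed offline.

\begin{algorithm}[t]
\caption{$\textsc{Path}(f,R,\Gamma,\bar t)$}\label{alg_path}
Take $\eta$ from \eqref{eq_const}, with $n$ the number of variables of $f$.
Let $N=\big\lceil\log(\bar t\,\Gamma/\delta)/\log(1+\eta)\big\rceil$,
$M=(RR^\top)^{-1}$, $z=0$, $L=R$, and $t=\bar t(1+\eta)^{-N}$.\\
\textbf{for} $k=1,\dots,N$ \textbf{do}
\begin{enumerate}
\item compute $r,E,K$ from \eqref{eq_res};
\item $z\leftarrow z-\alpha K^{-1}r$ and $L\leftarrow L(I-\alpha E)$;
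\item $t\leftarrow(1+\eta)t$;
\end{enumerate}
\textbf{end}\\
\textbf{return} $(z,L)$.
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Factor}(p)$ for $p\in\mathcal P_m$}\label{alg_factor}
\textbf{if} $m=1$ and $p=\sum_{k\ge2}a_kx^k$, let
$\hat L=1/\max_k|a_k|^{1/k}$;\\
\textbf{otherwise}, split $x=\col(x_1,x_2)$ into blocks of sizes
$m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$, and let
\begin{enumerate}
\item $L_1=\textsc{Factor}(p_1)$, where $p_1(x_1)=p(x_1,0)$;
\item $G=\Ex\nabla^2p(L_1g,0)\in\R^{m\times m}$ and $Z=-G_{11}^{-1}G_{12}$;
\item $L_2=\textsc{Factor}(p_2)$, where $p_2(x_2)=p(Zx_2,x_2)$;
\item $\hat L=\begin{bmatrix}L_1&ZL_2\\0&L_2\end{bmatrix}$.
\end{enumerate}
In both cases, let $\Lambda=cm$ and
$(z,L)=\textsc{Path}(p,\Lambda^d\hat L,\Lambda^{2d^2},1)$.\\
\textbf{return} $L$.
\end{algorithm}

\begin{algorithm}[t]
\caption{A \textit{direct} algorithm for \eqref{eq_problem}}\label{alg_main}
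\textbf{if} $h=0$, \textbf{return} $z=0$; \textbf{otherwise}, let
\begin{enumerate}
\item $\tilde f=(f-f(0))/\|h\|_\infty$;
\item $p(z)=\frac12\big(\tilde f(z)+\tilde f(-z)\big)+\|z\|^2$;
\item $R=cn\cdot\textsc{Factor}(p)$;
\item $(z,L)=\textsc{Path}\big(\tilde f,R,(2cn)^{d+1},4n/\epsilon\big)$.
\end{enumerate}
\textbf{return} $z$.
\end{algorithm}

\subsection{Convergence and worst-case analysis}
The first lemma will control the curvature of $F$ with respect to $L$.
Markov's inequality gives such a bound along each indicator vector. The
main work is to combine these bounds without a loss that depends on $n$.

\begin{lemma}\label{lem_key}
Let $\Psi$ be a convex polynomial on $\R^n$ of degree at most $d$ that is
even in each variable. If $\partial_k\Psi(e)\le1$ for all $k$, then
$\nabla^2\Psi(e)\preceq\kappa I$.
\end{lemma}
\begin{proof}
Let $W=\nabla^2\Psi(e)\succeq0$. Since $\Psi$ is even and convex in $s_k$,
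we have $\partial_k\Psi(s)\ge0$ whenever $s_k\ge0$.

For $d=4$ we can write $\partial_k\Psi(s)=s_k(a_k+\sum_lb_{kl}s_l^2)$, so all
$a_k$ and $b_{kl}$ are nonnegative. Then $W$ has nonnegative entries and row
sums $a_k+3\sum_lb_{kl}\le3$, which proves the claim. For general $d$ we use
three steps.

\emph{Step 1: one set.} Let $\cI,\cJ$ be disjoint index sets with
$|\cI|\le a$ and $|\cJ|\le b$, where $0<a\le b$. Let $P(x,y)$ be the value of
$\Psi$ when the variables in $\cI$ equal $x$, those in $\cJ$ equal $y$, and
all others equal $1$. Then $P$ is convex, even in $x$ and in $y$, and
$P_x(1,1)\le a$, $P_y(1,1)\le b$. The polynomial $P_x(\cdot,1)$ is odd and
nondecreasing, so its modulus is at most $a$ on $[-1,1]$. By
\eqref{eq_markov} and \eqref{eq_cheb},
\begin{equation}\label{eq_oneset}
e_\cI^\top We_\cI\le d^2a,\qquad P_x(X,1)\le(2X)^{d-1}a
\end{equation}
for $X\ge1$. In the same way, $e_\cJ^\top We_\cJ\le d^2b$.

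\emph{Step 2: two sets of different sizes.} With $\rho=(b/a)^{1/d}$, we claim
that
\begin{equation}\label{eq_twosets}
|e_\cI^\top We_\cJ|\le2d^2\sqrt{ab/\rho}.
\end{equation}
For $\rho\le4$ this follows from Step 1 and the Cauchy--Schwarz inequality.
For $\rho>4$, let $X=\rho/2$, so that $X-1\ge\rho/4$. The polynomial
$q(y)=P_x(1,y)$ is nonnegative on $\R$, and $q(1)\le a$. For $|y|\le1$,
convexity and monotonicity in $|y|$ give
\begin{align*}
(X-1)q(y)&\le P(X,y)-P(1,y)\le P(X,1)-P(1,0)\\
&\le(X-1)P_x(X,1)+P_y(1,1).
\end{align*}
By \eqref{eq_oneset}, $q\le\rho^{d-1}a+4b/\rho=5b/\rho$ on $[-1,1]$. Write
$q=q_1^2+q_2^2$ with $\deg q_i\le d/2$. After a rotation of the pair
$(q_1,q_2)$ we may assume $q_2(1)=0$. Then \eqref{eq_markov} gives
\[
|q'(1)|=2|q_1(1)q_1'(1)|\le2\sqrt a\,(d/2)^2\sqrt{5b/\rho}.
\]
Since $q'(1)=e_\cI^\top We_\cJ$, this proves \eqref{eq_twosets}.

\emph{Step 3: summation.} Let $w\ge0$, with coordinates in nonincreasing
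order. Let $w^{(j)}$ be its restriction to the indices in $[2^j,2^{j+1})$,
and let $\mu_j=2^{j/2}w_{2^j}$. Monotonicity gives
$\sum_j\mu_j^2\le2\|w\|^2$. The vector $w^{(j)}$ is $w_{2^j}$ times a convex
combination of indicator vectors of subsets of its block. Hence
\eqref{eq_twosets} for $j\ne k$, and \eqref{eq_oneset} with the
Cauchy--Schwarz inequality for $j=k$, give
\[
|w^{(j)\top}Ww^{(k)}|\le2d^2\,2^{-|j-k|/(2d)}\mu_j\mu_k .
\]
We have $\sum_{l\in\mathbb Z}2^{-|l|/(2d)}\le1+4d/\log2\le\frac{25}4d$.
Using $2\mu_j\mu_k\le\mu_j^2+\mu_k^2$ and summing yields
$w^\top Ww\le25d^3\|w\|^2$. Splitting a general $w$ into its positive and
negative parts costs a factor of $2$.
\end{proof}

We now introduce local coordinates around $(z,L)\in\mathcal F^0$. For
$y=(v,S)$ with $S$ symmetric, let
\[
\psi(y)=\Phi_t\big(z+v,L(I+S)\big),\qquad |y|^2=v^\top Kv+\|S\|_F^2 .
\]
The domain of $\psi$ is given by $I+S\succ0$ and $z+v$ in the domain of
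$\phi$. Both $F$ and $\cB$ are convex in $y$. They depend on $L$ only through
$LL^\top$, and every covariance has the form $L(I+S)^2L^\top$. Thus every
point of $\mathcal F^0$ is represented by some $y$.

By \eqref{eq_stein}, the gradient of $\psi$ at $0$ is $(r,E)$. Its dual
norm is
\[
\xi=\big(r^\top K^{-1}r+\|E\|_F^2\big)^{1/2},
\]
which vanishes at every minimizer of $\Phi_t$. Let
\[
D(y)=\psi(y)-\psi(0)-r^\top v-\tr(ES).
\]

\begin{lemma}\label{lem_model}
Suppose that $\|E\|_F\le\frac14$ and $|y|\le\alpha$. Then $y$ is in the domain
of $\psi$, and
\[
\tfrac1{25\kappa}|y|^2\le D(y)\le4\kappa|y|^2 .
\]
\end{lemma}
\begin{proof}
Write $D=D_F+D_\cB$, where the two terms are the linearization errors of $tF$
and of $\cB$. The function $D_F$ is defined, convex, and nonnegative for all
$(v,S)$. The hypothesis implies
\begin{equation}\label{eq_loewner}
tL^\top\bar HL\preceq\tfrac54I,\quad L^\top ML\preceq\tfrac54I,\quad
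L^\top KL\succeq\tfrac34I .
\end{equation}

\emph{Step 1: changing the mean.} Let $v^\top Kv\le(2\alpha)^2$ and
$\sigma=\|L^{-1}v\|$. By \eqref{eq_loewner}, $\sigma\le1/(2\sqrt3\,\kappa)$.
Let
\[
\chi(\theta)=t\,\Ex v^\top\nabla^2f(z+\theta v+Lg)v .
\]
Integrating out the components of $g$ orthogonal to $L^{-1}v$ gives
$\chi(\theta)=\Ex q(g_1+\theta\sigma)$ for a nonnegative polynomial $q$ of
degree at most $d-2$. Every univariate polynomial $P$ of degree at most $k$
satisfies $\Ex P'(g_1)^2\le k\,\Ex P(g_1)^2$, as its Hermite expansion shows.
Writing $q$ as a sum of two squares and using the Cauchy--Schwarz
inequality, we get
\[
|\chi'|\le\sigma\sqrt{2d-4}\,\chi\le\tfrac23\kappa\sigma\chi\le\tfrac15\chi .
\]
So $\frac45\chi(0)\le\chi(\theta)\le\frac54\chi(0)$ on $[0,1]$. Since
$D_F(v,0)=\int_0^1(1-\theta)\chi(\theta)\,d\theta$,
\begin{equation}\label{eq_mean}
\tfrac25\,tv^\top\bar Hv\le D_F(v,0)\le\tfrac58\,tv^\top\bar Hv .
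\end{equation}

\emph{Step 2: changing the covariance.} Let $S=Q\diag(w)Q^\top$ with $Q$
orthogonal and $\|w\|\le2\alpha\le\frac1{12}$. The polynomial
\[
\Psi(s)=t\,\Ex f\big(z+LQ\diag(s)g\big)
\]
is convex and even in each variable. By \eqref{eq_stein} and
\eqref{eq_loewner}, $\partial_k\Psi(e)\le\frac54$. Let $s$ be a point of the
segment $[e,e+w]$ with $\max_k\partial_k\Psi(s)\le2$. Lemma~\ref{lem_key},
applied to $x\mapsto\frac6{13}\Psi(\diag(s)x)$, gives
\[
\nabla^2\Psi(s)\preceq\tfrac{13}6\big(\tfrac{12}{11}\big)^2\kappa I
\preceq2.6\kappa I .
\]
As long as this bound holds along the segment, each $\partial_k\Psi$ is at
most $\frac54+2.6\kappa\|w\|\le1.9$. By continuity, the bound holds on the
whole segment. Therefore
\begin{equation}\label{eq_cov}
D_F(0,S)\le\tfrac32\kappa\|S\|_F^2 .
\end{equation}

\emph{Step 3: combining the bounds.} Let $|y|\le\alpha$. Convexity of $D_F$,
\eqref{eq_mean}, and \eqref{eq_cov} give
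\begin{align*}
D_F(v,S)&\le\tfrac12D_F(2v,0)+\tfrac12D_F(0,2S)\\
&\le\tfrac54\,tv^\top\bar Hv+3\kappa\|S\|_F^2,\\
D_F(v,S)&\ge2D_F(v/2,0)-D_F(0,-S)\\
&\ge\tfrac15\,tv^\top\bar Hv-\tfrac32\kappa\|S\|_F^2 .
\end{align*}
Let $\lambda^2=v^\top\nabla^2\phi(z)v$. Both $\lambda$ and $\|S\|$ are at most
$\frac1{24}$, so $y$ is in the domain of $\psi$. The error $D_\cB$ is the sum
of the middle term of \eqref{eq_sc}, of $\frac12\tr(SL^\top MLS)$, and of the
values of $\zeta$ at the eigenvalues of $S$. For $|x|\le\frac1{24}$ we have
$\frac25x^2\le\zeta(x)\le\frac58x^2$. With \eqref{eq_loewner}, this gives
\[
\tfrac25(\lambda^2+\|S\|_F^2)\le D_\cB\le\tfrac54(\lambda^2+\|S\|_F^2).
\]
Adding the upper bounds gives $D\le(3\kappa+\frac54)|y|^2\le4\kappa|y|^2$.
Finally,
\[
D\ge\tfrac1{5\kappa}D_F+D_\cB
\ge\tfrac1{25\kappa}\,tv^\top\bar Hv+\tfrac25\lambda^2+\tfrac1{10}\|S\|_F^2,
\]
which is at least $|y|^2/(25\kappa)$.
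\end{proof}

The next lemma shows that the fixed step is strictly feasible and reduces the
proximity measure.

\begin{lemma}\label{lem_step}
Let $\Delta_t(z,L)\le\delta$. Then $\xi\le\frac14$. The point $(z_+,L_+)$
produced by Step 2 of Algorithm~\ref{alg_path} lies in $\mathcal F^0$ and
satisfies $\Delta_t(z_+,L_+)\le(1-\beta)\delta$.
\end{lemma}
\begin{proof}
The step is $y=-\alpha(K^{-1}r,E)$, and $|y|=\alpha\xi$. At any point with
$\xi\le\frac14$, Lemma~\ref{lem_model} shows that the step stays in
$\mathcal F^0$ and decreases $\Phi_t$ by at least
\begin{equation}\label{eq_decrease}
\alpha\xi^2-4\kappa\alpha^2\xi^2=\xi^2/(16\kappa).
\end{equation}
In particular, $\xi=\frac14$ implies $\Delta_t\ge1/(256\kappa)>\delta$.

Join $(z,L)$ to a minimizer by a segment in local coordinates. By convexity,
$\Delta_t\le\delta$ on the segment, so $\xi\ne\frac14$ there. Since $\xi$ is
continuous and vanishes at the minimizer, $\xi<\frac14$ at $(z,L)$.

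If $\xi\ge1/(200\kappa^2)$, the decrease \eqref{eq_decrease} is at least
$\beta\delta$, and we are done. Otherwise, consider the bound
\[
\psi(y)-\psi(0)\ge-\xi|y|+|y|^2/(25\kappa),\qquad|y|\le\alpha .
\]
Its right side is positive for $|y|=\alpha$, so the convex function $\psi$
attains its minimum inside this ball. Minimizing the right side gives
$\Delta_t(z,L)\le\frac{25}4\kappa\xi^2$. The decrease \eqref{eq_decrease} is
then at least $\beta\Delta_t(z,L)$.
\end{proof}

It remains to examine the update of $t$ and the optimality gap.

\begin{lemma}\label{lem_update}
Let $(z,L)\in\mathcal F^0$.
\begin{itemize}
\item[(a)] If $\Delta_t(z,L)\le(1-\beta)\delta$ and $t_+=(1+\eta)t$, then
$\Delta_{t_+}(z,L)\le\delta$.
\item[(b)] If $\Delta_t(z,L)\le\delta$, then $f(z)-f(\hat z)\le4n/t$ for every
$\hat z\in[-1,1]^n$ with $\|R^{-1}\hat z\|\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that, for every $t>0$,
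\begin{multline}\label{eq_Bgap}
\cB(z_t,L_t)-\cB(z,L)\\
\le400\kappa^2\sqrt{2n+1}\,\max\{\Delta_t(z,L),\delta\}.
\end{multline}
Use local coordinates around $(z_t,L_t)$, where $r=0$ and $E=0$. If $y$
represents $(z,L)$, then $D(y)=\Delta_t(z,L)$. By Lemma~\ref{lem_model},
$D\ge\delta$ on the sphere of radius $\alpha/2$. Convexity then gives
$|y|\le\frac{\alpha}{2\delta}\max\{\Delta_t(z,L),\delta\}$, and
$\frac\alpha{2\delta}=400\kappa^2$. The gradient of $\cB$ at the center is
$(\nabla\phi(z_t),L_t^\top ML_t-I)$. By \eqref{eq_barrier} and
$0\preceq L_t^\top ML_t\preceq I$, its dual norm is at most $\sqrt{2n+1}$.
Convexity of $\cB$ now yields \eqref{eq_Bgap}.

(a) We have $\Phi_{t_+}=(1+\eta)\Phi_t-\eta\cB$. By \eqref{eq_const},
$\eta\le\beta/5$ and $400\kappa^2\eta\sqrt{2n+1}\le4\beta/5$. Applying
\eqref{eq_Bgap} at $t_+$ gives
\begin{align*}
\Delta_{t_+}&\le(1+\eta)\Delta_t+\tfrac45\beta\max\{\Delta_{t_+},\delta\}\\
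&\le(1-\tfrac45\beta)\delta+\tfrac45\beta\max\{\Delta_{t_+},\delta\}.
\end{align*}
This is impossible if $\Delta_{t_+}>\delta$.

(b) Average the inequality $f(x)-f(\hat z)\le\nabla f(x)^\top(x-\hat z)$ over
$x=z_t+L_tg$. With \eqref{eq_stein}, $r=0$, $E=0$, and \eqref{eq_barrier},
\begin{align*}
t\big(F(z_t,L_t)-f(\hat z)\big)
&\le\nabla\phi(z_t)^\top(\hat z-z_t)+t\tr(L_t^\top\bar HL_t)\\
&\le2n+1 .
\end{align*}
By \eqref{eq_Bgap},
\[
t\big(F(z,L)-F(z_t,L_t)\big)\le\delta+\tfrac{\sqrt{2n+1}}{16\kappa}\le n .
\]
Add the two bounds and use $f(z)\le F(z,L)$.
\end{proof}

\begin{theorem}\label{thm_path}
Let $f$ be a convex polynomial of degree at most $d$, let $R$ be invertible,
and let $\Gamma,\bar t\ge1$ with $\Ex f(Rg)-f^*\le\Gamma$. Then all iterates
of Algorithm~\ref{alg_path} lie in $\mathcal F^0$. Its output satisfies
\begin{equation}\label{eq_out}
\|L^\top(\bar t\bar H+M)L-I\|_F\le\tfrac14,
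\end{equation}
and $f(z)-f(\hat z)\le4n/\bar t$ for every $\hat z\in[-1,1]^n$ with
$\|R^{-1}\hat z\|\le1$.
\end{theorem}
\begin{proof}
The initial $t$ is at most $\delta/\Gamma$, so $\Delta_t\le\delta$ by
Remark~\ref{rem_init}. Lemmas~\ref{lem_step} and~\ref{lem_update}(a) preserve
this inequality, and the final $t$ equals $\bar t$. The conclusions follow
from $\xi\le\frac14$ and Lemma~\ref{lem_update}(b).
\end{proof}

\subsection{Worst-case analysis is data-independent}
The data enter Theorem~\ref{thm_path} only through $R$ and $\Gamma$. We now
show that the values of $\Gamma$ used in Algorithms~\ref{alg_factor}
and~\ref{alg_main} are valid for all data.

\begin{lemma}\label{lem_facts}
Let $p\in\mathcal P_m$. For all $x,y\in\R^m$ and $\lambda\ge1$,
\begin{subequations}
\begin{align}
p(\lambda x)&\le(2\lambda)^dp(x),\label{eq_growth}\\
p(x+y)&\le\tfrac c2\big(p(x)+p(y)\big),\label{eq_triangle}\\
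x^\top\nabla^2p(y)x&\le\tfrac c2\big(p(x)+p(y)\big).\label{eq_hess}
\end{align}
\end{subequations}
If $L$ satisfies the upper bound in \eqref{eq_factor}, then
\begin{equation}\label{eq_inner}
\Ex p(Lg)\le2m,\qquad p(Lv/2)\le2m\ \text{ for }\|v\|\le1 .
\end{equation}
If $L$ is a factor of $p$, then also
\begin{equation}\label{eq_outer}
\|y\|^2\le c\big(p(Ly)+2m\big)\quad\text{for all }y .
\end{equation}
\end{lemma}
\begin{proof}
For $|s|\le1$ we have $0\le p(sx)\le p(x)$, so \eqref{eq_cheb} gives
\eqref{eq_growth}. Hence, for $|s|\le1$,
\[
p(y+sx)\le\tfrac12p(2y)+\tfrac12p(2sx)\le\tfrac124^d\big(p(x)+p(y)\big).
\]
This gives \eqref{eq_triangle}. It also gives \eqref{eq_hess}, by
\eqref{eq_markov} and $d^24^d\le c$.

By convexity and \eqref{eq_stein},
$\Ex p(Lg)\le\Ex\nabla p(Lg)^\top Lg\le2m$. For a unit vector $v$, replacing
$g$ by $\operatorname{sign}(v^\top g)\,g$ does not change $p(Lg)$. The new
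vector has mean $\sqrt{2/\pi}\,v$, and $\sqrt{2/\pi}>\frac12$. Jensen's
inequality completes \eqref{eq_inner}. Finally, averaging \eqref{eq_hess}
gives
\[
\tfrac12\|y\|^2\le(Ly)^\top\Ex[\nabla^2p(Lg)]Ly
\le\tfrac c2\big(p(Ly)+2m\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_factor}
For every $p\in\mathcal P_m$, Algorithm~\ref{alg_factor} returns a factor of
$p$.
\end{lemma}
\begin{proof}
We use induction on $m$. We first show that
\begin{equation}\label{eq_crude}
\Ex p(\hat Lg)\le\Lambda^d,\qquad
p(\hat Ly)\le1\ \Rightarrow\ \|y\|\le\Lambda^{d-1}.
\end{equation}

Let $m=1$. The largest coefficient of $y\mapsto p(\hat Ly)$ has modulus $1$.
Hence $\Ex p(\hat Lg)\le d^d\le\Lambda^d$. The coefficient bound stated after
\eqref{eq_cheb} gives $p(\hat L)=\max_{|y|\le1}p(\hat Ly)\ge3^{-d}$. By
convexity, $p(\hat Ly)\ge3^{-d}|y|$ for $|y|\ge1$. This proves
\eqref{eq_crude}.

Let $m\ge2$. Both $p_1$ and $p_2$ arise from $p$ by injective linear
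substitutions, so the induction hypothesis applies to them. In particular,
$G_{11}=\Ex\nabla^2p_1(L_1g)$ is invertible, and so is $\hat L$. Write
$x=\hat Ly=x'+x''$, where
\[
x'=\col(L_1y_1,0),\qquad x''=\col(ZL_2y_2,L_2y_2).
\]
By \eqref{eq_triangle} and \eqref{eq_inner},
$\Ex p(\hat Lg)\le\frac c2(2m_1+2m_2)=\Lambda$.

Now suppose that $p(x)\le1$. The choice of $Z$ gives $x'^\top Gx''=0$, so
$x'^\top Gx'\le x^\top Gx$. By \eqref{eq_factor}, \eqref{eq_hess}, and
\eqref{eq_inner},
\[
\|y_1\|^2\le2x'^\top Gx'\le2x^\top Gx\le c(1+2m_1)\le2\Lambda .
\]
Then \eqref{eq_inner} and \eqref{eq_growth} give
$p(x')\le2m(32\Lambda)^{d/2}\le m\Lambda^d-1$, because $\Lambda\ge8^4$. By
\eqref{eq_triangle},
\[
p_2(L_2y_2)=p(x-x')\le\tfrac12\Lambda^{d+1}.
\]
Applying \eqref{eq_outer} to $p_2$ yields
\[
\|y\|^2\le4\Lambda+\tfrac c2\Lambda^{d+1}\le\Lambda^{d+2}\le\Lambda^{2d-2},
\]
which proves \eqref{eq_crude}.

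In both cases, let $R=\Lambda^d\hat L$. By \eqref{eq_growth} and
\eqref{eq_crude}, $\Ex p(Rg)\le(2\Lambda^d)^d\Lambda^d\le\Lambda^{2d^2}$.
The minimum of $p$ is $0$, so Theorem~\ref{thm_path} applies. Since $p$ and
$\phi$ are even, $z=0$ in every iteration. By \eqref{eq_out}, the output
satisfies
\[
\tfrac34I\preceq L^\top\Ex[\nabla^2p(Lg)]L+L^\top ML\preceq\tfrac54I .
\]
This gives the upper bound in \eqref{eq_factor}. By \eqref{eq_inner} and
convexity, $p(Lv/(4m))\le1$ for $\|v\|\le1$. Then \eqref{eq_crude} gives
$\|R^{-1}L\|\le4m/\Lambda\le\frac12$, that is, $L^\top ML\preceq\frac14I$.
The lower bound in \eqref{eq_factor} follows.
\end{proof}

\begin{theorem}\label{thm_main}
Let $f$ be any convex polynomial on $\R^n$ of degree at most $d$, and let
$\epsilon\in(0,1)$. Algorithm~\ref{alg_main} returns $z\in[-1,1]^n$ with
$f(z)-f^*\le\epsilon\|h\|_\infty$. If $h\ne0$, its Step 4 performs exactly
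\begin{equation}\label{eq_N}
\mathcal N=\left\lceil
\frac{\log\frac{4n(2cn)^{d+1}}{\delta\epsilon}}
{\log\Big(1+\frac1{(15\kappa)^4\sqrt{2n+1}}\Big)}\right\rceil
=O_d\Big(\sqrt n\log\frac{2n}\epsilon\Big)
\end{equation}
iterations. Within Step 3, each call of Algorithm~\ref{alg_path} in dimension
$m$ performs $O_d(\sqrt m\log2m)$ iterations, a number that depends only on
$m$ and $d$. All these counts are polynomial in $d$.
\end{theorem}
\begin{proof}
If $h=0$, then $z=0$ is optimal. Otherwise $p\in\mathcal P_n$, and
$R=cnL_0$ for a factor $L_0$ of $p$, by Lemma~\ref{lem_factor}. On the box,
$\tilde f(z)\ge h^\top z/\|h\|_\infty\ge-n$.

Let $z^*$ be optimal. For $s\in[0,1]$ we have $-n\le\tilde f(sz^*)\le0$.
Mapping $[0,1]$ onto $[-1,1]$ and using \eqref{eq_cheb} gives
$\tilde f(-z^*)\le6^dn$. Hence $p(z^*)\le\frac126^dn+n$. By \eqref{eq_outer},
$\|L_0^{-1}z^*\|^2\le c^2n$, so $\|R^{-1}z^*\|\le1$.

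By the symmetry of $g$, \eqref{eq_growth}, and \eqref{eq_inner},
\begin{align*}
\Ex\tilde f(Rg)-\tilde f(z^*)&\le\Ex p(Rg)+n\\
&\le2n(2cn)^d+n\le(2cn)^{d+1}.
\end{align*}
Theorem~\ref{thm_path} with $\hat z=z^*$ and $\bar t=4n/\epsilon$ gives
$\tilde f(z)-\tilde f(z^*)\le\epsilon$, which is \eqref{eq_goal}. The counts
are the values of $N$ in Algorithm~\ref{alg_path}.
\end{proof}

\subsection{Execution-time certificate}\label{sec_flops}
Let $\mathcal L=\sum_{i,k}(LL^\top)_{ik}\partial_i\partial_k$. The Gaussian
average of a polynomial is the finite sum
\begin{equation}\label{eq_heat}
F(z,L)=\sum_{j=0}^{d/2}\frac{(\mathcal L^jf)(z)}{2^jj!},
\end{equation}
and $\bar h,\bar H$ are its first two derivatives in $z$. A monomial involves
at most $d$ variables, so it contributes $O_d(1)$ [flops] once $LL^\top$ is
known. An iteration on a polynomial with $s$ monomials thus takes
$O_d(s+n^3)$ [flops].

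\begin{theorem}\label{thm_flops}
In each of the following cases, Algorithm~\ref{alg_main}, including its
initialization, can be implemented with the same number of [flops] for all
data with $h\ne0$.
\begin{itemize}
\item[(a)] For the MPC cost \eqref{eq_stage} with fixed $n_x,n_u,d$, this
number is $O(n^{3.5}\log\frac{2n}\epsilon)$, using classical linear algebra.
\item[(b)] For a polynomial given by all of its coefficients, it is
\[
O_d\Big(n^{d+1/2}\log\frac{2n}\epsilon+n^{d+\omega-2}\Big),
\]
if $m\times m$ matrices are multiplied in $O(m^\omega)$ [flops].
\end{itemize}
\end{theorem}
\begin{proof}
The recursion tree and the loop lengths do not depend on the data. At depth
$j$, Algorithm~\ref{alg_factor} has at most $2^j$ calls, each of dimension
$m\le\lceil n/2^j\rceil$. Apart from its recursive calls, each call forms $G$
and $p_2$ once and runs $O_d(\sqrt m\log2m)$ iterations.

(a) Every polynomial that occurs is a sum of $O(n)$ terms, each of which is a
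polynomial in $O(1)$ affine forms. Linear substitutions preserve this
representation. In dimension $m$, the covariance of the forms in one term
costs $O(m^2)$. Its averaged derivatives cost $O(1)$ by \eqref{eq_heat}, and
adding them to $\bar h$ and $\bar H$ costs $O(m^2)$. So an iteration or a
substitution costs $O(nm^2)$, and a call costs $O(nm^{2.5}\log2m)$. The sum
over the depths is geometric and equals $O(n^{3.5}\log2n)$. Step 4 adds
$O(\mathcal Nn^3)$.

(b) An iteration in dimension $m$ costs $O_d(m^d)$. To form $p_2$, store each
homogeneous part of $p$ as a tensor of order $k\le d$ and substitute one
index at a time. This takes at most $km^{k-2}$ products of matrices of size
at most $m$. A call therefore costs $O_d(m^{d+1/2}\log2m+m^{d+\omega-2})$.
The sum over the depths is again geometric, and Step 4 adds
$O_d(\mathcal Nn^d)$.
\end{proof}

\begin{remark}
With classical multiplication, the last term in (b) is $n^{d+1}$. This is
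the cost of one linear change of variables, and it is paid once, whatever
$\epsilon$. With any $\omega\le\frac52$, as in \cite{cw}, the total is
$O_d(n^{d+1/2}\log\frac{2n}\epsilon)$. Roots of order greater than two occur
only in the case $m=1$ of Algorithm~\ref{alg_factor}. For $d=4$, square roots
suffice.
\end{remark}

\section{Illustrative example}
The role of the smoothing can be seen by hand. Take $n=1$ and
$f(z)=az^4-z$ with $a>0$, so that $\|h\|_\infty=1$ for all $a$.

First apply ordinary Newton steps to $t_kf(z)-\log(1-z^2)$ from $z^0=0$, with
any fixed positive schedule such that $t_0<2$. The first step gives
$z^1=t_0/2$ for every $a$, because $f''(0)=0$. As $a\to\infty$, each later
step multiplies $z$ by a factor that tends to $\frac23$. After any fixed
number $N$ of steps, $z^N\to(\frac23)^{N-1}t_0/2$, so $f(z^N)\to\infty$. No
such schedule is valid for all $a$.

In contrast, Algorithm~\ref{alg_factor} starts from $\hat L=a^{-1/4}$ for
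$a\ge1$, which is the width of the valley. The smoothed cost has
$F_{zz}=12a(z^2+L^2)$ and $F_{zzz}=24az$. If the regularization $M$ is
ignored, $E=0$ reads $tF_{zz}L^2=1$, and then
\[
\frac{|tF_{zzz}|}{(tF_{zz})^{3/2}}=\frac{2|zL|}{z^2+L^2}\le1
\]
for all $a$, $t$, and $z$. For $L=0$, the ratio on the left is unbounded near
$z=0$. Lemma~\ref{lem_model} gives the corresponding regularity in every
dimension.

\section{Conclusion}
A \textit{direct} algorithm with $O(\sqrt n\log(n/\epsilon))$ iterations
exists for input-constrained MPC with any convex polynomial cost of fixed
degree. The gradient at the center of the box sets the scale of the
tolerance, and no other data affect the certificate.

The result concerns the order of the certificate. Its constants are far too
large for an embedded implementation: for quartic costs,
$1/\eta\approx4.1\times10^6\sqrt{2n+1}$. We have not run numerical experiments
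or analyzed rounding errors. Future work includes reducing the constants and
treating polynomials that are convex only on the input box, as can occur
with Volterra models.

\end{document}
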